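# Intrinsically Stable MPC Can Limp: Tails, Horizon Parity and Gait Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intrinsically stable MPC (IS-MPC) of Scianca, De Simone, Lanari and Oriolo keeps the CoM bounded with respect to the ZMP as long as it remains feasible. We ask which gait it settles on. We study the lateral motion of the linear inverted pendulum on fixed, regular, symmetric footsteps, with the ZMP velocity cost and a control horizon of $N$ whole steps. We assume explicit inequalities that require a short double support, and take $N$ large enough for a given compact set of strictly viable initial states. The outcome is then decided by the tail and the parity of $N$. For the truncated and periodic tails with $N$ even, and for the anticipative tail with $N$ odd, the symmetric gait is unstable, and every solution that does not land on it exactly converges to one of two mirror-image limping gaits. For the opposite parities, every solution converges to the symmetric gait. The limp shrinks exponentially with $N$ but does not vanish. For the parameters of the original simulations, the periodic tail and a foot spacing of at least twice the ZMP box width, we prove instability and local convergence to a limp for every even $N\ge2$.

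## I. Introduction

Humanoid gaits are commonly generated on the Linear Inverted Pendulum (LIP), which links the Center of Mass (CoM) to the Zero Moment Point (ZMP) [2]. Model Predictive Control (MPC) allows balance to be imposed as a constraint on the ZMP [3]. IS-MPC [1], [4] minimizes the ZMP velocity under this constraint and under an additional stability constraint. The latter involves a *tail*, that is, a guess of the ZMP velocities beyond the control horizon. Three tails are proposed in [1]: truncated (equivalent to the capturability constraint of [5]), periodic and anticipative.

The stability property proved in [1] is boundedness of the CoM relative to the ZMP. Later work addresses persistent disturbances [6], viability [7] and recursive feasibility among obstacles [8]. These guarantees do not say whether regular footsteps produce a periodic gait, or whether the two feet end up being used in the same way. We know of no earlier result on this question for IS-MPC.

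The closest general theory is that of economic MPC, since the IS-MPC cost is not a tracking error. Under dissipativity assumptions, terminal conditions built on the optimal periodic orbit make that orbit asymptotically stable [9]. Without them, multi-step and discounted schemes give approximate optimality or practical stability [10], [11]. The tails of [1] are not terminal conditions of this kind, and practical stability leaves open what happens near the orbit.

Two earlier observations are related to ours. Müller and Grüne [10, Example 4] found a three-state system on which MPC postpones a move forever when its horizon is odd. Limping through period doubling is well known in passive walkers [12], [13], where it comes from the nonlinear mechanics. Here the model is linear, and the limp is created by replanning.

For the lateral LIP dynamics on fixed regular footsteps, with a horizon of $N$ whole steps, we obtain the following results:

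1. Near the nominal gait, the closed loop reduces exactly to a scalar step-to-step map (Proposition 1).
2. For short double support and large $N$, we determine the limit of every solution from a compact set of strictly viable states, for all three tails (Proposition 4). Symmetry and limping alternate as $N$ increases.
3. For the periodic tail, the parameters of [1, Sect. VII-A] and sufficiently spaced feet, the symmetric gait is unstable for every even $N\ge2$, and small perturbations of the CoM state lead to a limp (Proposition 5). The case $N=2$ is the controller of Simulation 2 in [1].

The mechanism is simple. Minimizing the ZMP velocity places the ZMP on the inner edge of each foot, so each foot can correct errors of one sign only. The finite horizon adds a bias that changes sign at every step. With the unfavorable parity, the required correction always has the sign that the *next* foot can provide. It is therefore postponed at every step, and the error grows until it overcomes the bias on one side.

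Section II states the problem, and Sect. III derives the step map. Long horizons are treated in Sect. IV and the explicit case in Sect. V. Section VI concludes.

## II. Problem and Approach

### A. Model and Footsteps

With fixed, parallel footsteps, the lateral part of IS-MPC decouples from the sagittal part. Its model is $\ddot y_c=\eta^2(y_c-y_z)$, with $\dot y_z$ constant over sampling intervals of length $\delta$. Let $y_u=y_c+\dot y_c/\eta$ and

$$\beta=e^{-\eta\delta},\qquad z_k=y_z(k\delta),\qquad \xi_k=\frac{\eta\delta}{1-\beta}\,\bigl(y_u(k\delta)-z_k\bigr).$$

With the ZMP increment $v_k$ as input, integration gives

$$z_{k+1}=z_k+v_k,\qquad \xi_{k+1}=(\xi_k-v_k)/\beta. \tag{1}$$

The remaining coordinate $y_c-\dot y_c/\eta$ is a stable linear filter of the ZMP. Convergence of $(z,\xi)$ to a periodic motion therefore carries over to the CoM.

A step lasts $n=n_{ss}+n_{ds}$ samples, with $n_{ss}\ge2$ in single support and $n_{ds}\ge3$ in double support. The admissible ZMP interval has width $d$. Its center is $c_k=(-1)^j\ell/2$ for $jn\le k\le jn+n_{ss}$ and moves linearly in between. We assume $\ell>d>0$. The instants $jn$ and $jn+n_{ss}$ are the *corners* of step $j$. In single support, the bound nearer to the midline is the *inner edge*.

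### B. IS-MPC and Its Tails

The control horizon has $C=Nn$ samples, with $N\ge2$. Set

$$\rho=\beta^{-n},\qquad q=\rho^{-N},\qquad \sigma=(-1)^N.$$

At time $k$, the Quadratic Program (QP) of [1, Sect. VI-A] minimizes $\frac12\sum_{i=k}^{k+C-1}v_i^2$ subject to

$$|z_i-c_i|\le d/2,\qquad k<i\le k+C, \tag{2}$$

$$\sum_{i=0}^{C-1}\beta^iv_{k+i}+t_k=\xi_k, \tag{3}$$

and the first increment is applied. The velocity tails of [1, Sect. V-B] give:

- *truncated*: $t_k=0$;
- *periodic*: $t_k=q\,\xi_k$;
- *anticipative* (centered, with truncated residual part): $t_k=\sum_{i=C}^{P-1}\beta^i(c_{k+i+1}-c_{k+i})$.

In the last case, $P=(N+N')n$ with $N'\ge1$ a fixed integer, and we write $\varepsilon=(-\rho)^{-N'}$. The feasibility analysis of [1, Sect. VII-B] treats the tail as a prescribed ZMP *position*. We do not use that analysis, and prove feasibility directly.

### C. Gaits and Assumptions

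A closed-loop solution is a *symmetric gait* if $(z,\xi)_{k+n}=-(z,\xi)_k$. It is a *limping gait* if it has period $2n$ and is not symmetric. Its mirror image $-(z,\xi)_{k+n}$ is then a second limping gait.

A state with $|z_k-c_k|\le d/2$ is *strictly viable* if

$$\Bigl|\xi_k+z_k-(1-\beta)\sum_{i\ge1}\beta^{i-1}c_{k+i}\Bigr|<d/2. \tag{4}$$

By (1), $\xi$ stays bounded exactly when $\xi_k+z_k=(1-\beta)\sum_{i\ge1}\beta^{i-1}z_{k+i}$. Up to its boundary, (4) thus describes all states from which any controller can succeed.

Let $b_i=\beta^i$. For $i$ in a single or double support phase $[a,a')$, define

$$\bar b_i=\frac1{a'-i}\sum_{j=i}^{a'-1}b_j,\qquad G_i=\sum_{j=i}^{a'-1}(b_j-\bar b_i)^2.$$

Put $g_i=G_i-G_{i+1}>0$ for $i<a'-1$, and $g_{a'-1}=G_{a'-1}=0$. Finally, let

$$G_{ss}=G_0,\quad G_{ds}=G_{n_{ss}},\quad h=\frac{G_{ss}}{G_{ss}+\rho^4G_{ds}},\quad \mu=\frac{1-\beta^{n_{ds}}}{n_{ds}(1-\beta)}.$$

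With $x^+=\max(x,0)$, the assumptions used in Sect. IV are:

- **(A1)** $\rho h>1$.
- **(A2)** For the anticipative tail only, $1-h<\mu\,(1-\varepsilon^+\ell/d)$.

Neither involves $N$. Both bound $G_{ds}$, which is small when the double support is short. The parameters of [1, Sect. VII-A] are

$$\eta^2=9.81/0.78\ \mathrm{s}^{-2},\quad \delta=0.01\ \mathrm{s},\quad n_{ss}=40,\quad n_{ds}=10. \tag{5}$$

They give $\rho\approx5.890$, $h\approx0.2636$ and $\mu\approx0.8569$, so (A1) holds. With the HRP-4 values $\ell=0.18$ m and $d=0.04$ m of [1], (A2) holds for every $N'$.

## III. IS-MPC: The Step Map

In this section we construct a candidate solution of the QP, derive the recursion that it generates, and give a test for its optimality.

### A. Optimality Conditions

A plan satisfying (2) and (3) is the unique optimum if and only if, for some multiplier $\lambda$, the numbers $p_i=v_i-\lambda b_i$, completed by $p_{k+C}=0$, satisfy for $k<i\le k+C$

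$$p_{i-1}-p_i\ \begin{cases}\ge0&\text{if }z_i=c_i-d/2,\\ \le0&\text{if }z_i=c_i+d/2,\\ =0&\text{otherwise.}\end{cases} \tag{6}$$

For each $\lambda$, exactly one plan satisfies (2) and (6). This *$\lambda$-plan* is the projection of $\lambda b$ onto the polytope of increments allowed by (2). It is continuous and piecewise affine in $\lambda$ [14].

The *nominal path* $z^*_i=(1-d/\ell)c_i$ rests on the inner edge in single support. In double support, its increments $v_i^*$ have magnitude $\tau=(\ell-d)/n_{ds}$. The difference $v^*_{i-1}-v^*_i$ equals $(-1)^j\tau$ at the corners of step $j$ and vanishes elsewhere. Hence $z^*$ satisfies (6) on an infinite horizon with $\lambda=0$. Define

$$\xi_k^*=\sum_{i\ge0}\beta^iv^*_{k+i},\quad w_i=z_i-z_i^*,\quad \Delta w_i=w_{i+1}-w_i,\quad E_k=b_k(\xi_k-\xi^*_k).$$

Then $E_{k+1}=E_k-b_k\Delta w_k$. Since $\xi^*_{k+n}=-\xi_k^*$, constraint (3) becomes

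$$\sum_{i=k}^{k+C-1}b_i\Delta w_i+\gamma q\,b_k\xi_k^*=(1-\kappa)E_k, \tag{7}$$

with the following coefficients.

| Tail | $\kappa$ | $\gamma$ |
|---|---|---|
| truncated | $0$ | $-\sigma$ |
| periodic | $q$ | $1-\sigma$ |
| anticipative | $0$ | $\sigma(d-\varepsilon\ell)/(\ell-d)$ |

By symmetry, it suffices to study one step, $0\le k<n$. We start it with $w_0=0$.

### B. Candidate Plan

Given $\lambda$, the candidate has $w=0$ at every corner in $(k,Nn]$. Each phase $[a,a')$ before $Nn$ is either *pinned*, meaning $w\equiv0$, or *free*, meaning

$$\Delta w_i=\lambda(b_i-\bar b_m)-\frac{w_m}{a'-m},\qquad m=\max(a,k)\le i<a'. \tag{8}$$

The single support of step $j\ge1$ is pinned if $(-1)^j\lambda\le0$. The current single support is pinned if $\lambda\le0$ and $w_k=0$. All other phases are free. A free phase contributes $G_m\lambda-\bar b_mw_m$ to the sum in (7).

It remains to define the *terminal piece* $[Nn,k+C]$. For $k<n_{ss}$, take $\Delta w_i=\lambda b_i$ if $\sigma\lambda>0$, and $\Delta w_i=0$ otherwise. For $k=n_{ss}+s$ with $s\ge0$, take the $\lambda$-plan on this piece that starts from $z^*_{Nn}$. We need two facts about the latter.

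First, at $\lambda=0$ the ZMP rests until $Nn+n_{ss}$ and then makes $s$ increments equal to $-\sigma\tau_s$, where

$$\tau_s=(\ell/n_{ds}-d/s)^+,\qquad\tau_0=0.$$

Indeed, this path satisfies (2), and it ends on the trailing bound when $\tau_s>0$, so (6) holds.

Second, on an interval of $\lambda$ with fixed active constraints, the active indices cut the piece into runs. The derivative $dv_i/d\lambda$ is $b_i$ minus the mean of $b$ over its run, or simply $b_i$ after the last active index. Consequently, $\sum b_iv_i$ has slopes between $0$ and $\sum b_i^2$, and $p_{Nn}=-\theta\lambda$ with $0\le\theta\le q$.

### C. Reduced Recursion

Let $R_k(\lambda)$ be the left-hand side of (7) without the contribution of the current phase. It is continuous and piecewise affine, with slopes at least $\rho^{-2}G_{ds}$. Put $A_s=\sum_{i=0}^{s-1}b_{n_{ss}+i}$ and

$$M_s=q\bigl[\gamma\xi_0^*+A_s\bigl(\gamma\tau+\sigma(\tau-\tau_s)\bigr)\bigr],\qquad 0\le s\le n_{ds}. \tag{9}$$

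We have $b_k\xi_k^*=\xi_0^*$ for $k\le n_{ss}$, and $b_k\xi_k^*=\xi_0^*+\tau A_s$ for $k=n_{ss}+s$. In particular, $M_{n_{ds}}=-M_0/\rho$. Adding the contributions of the pieces gives the following description.

*In single support*, $R_k(\lambda)=M_0+r_k^\pm\lambda$ for $\pm\lambda\ge0$, where

$$r_k^\pm=G_{ds}\sum_{j=0}^{N-1}\rho^{-2j}+G_{ss}\!\!\sum_{\substack{0<j<N\\(-1)^j=\pm1}}\!\!\rho^{-2j}+\mathbf 1_{\{\sigma=\pm1\}}\,q^2\sum_{i=0}^{k-1}b_i^2. \tag{10}$$

*In double support*, $R_{n_{ss}+s}(0)=M_s$. The slopes are at least $\rho^{-2}G_{ss}$ on $\lambda\le0$, because the single support of step 1 is free. If $N\ge3$, they are at least $\rho^{-4}G_{ss}$ on $\lambda\ge0$, because that of step 2 is free.

Now define

$$W_k=(1-\kappa)E_k+\bar b_kw_k,\qquad V_k=W_k-\kappa\,\bar b_kw_k.$$

If the current phase is pinned, (7) reads $R_k(\lambda_k)=W_k$, and $W_{k+1}=W_k$. If it is free, then

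$$G_k\lambda_k+R_k(\lambda_k)=W_k, \tag{11}$$

$$w_k=(a'-k)\sum_{j=a}^{k-1}\lambda_j(\bar b_j-\bar b_{j+1}), \tag{12}$$

$$W_{k+1}=W_k-g_k\lambda_k+\kappa b_k\Delta w_k,\qquad V_{k+1}=V_k-(1-\kappa)g_k\lambda_k. \tag{13}$$

Equation (11) is (7). Equation (12), in which pinned samples are omitted, follows from (8) and $b_j-\bar b_j=(a'-j-1)(\bar b_j-\bar b_{j+1})$. It also gives the planned $w_i$ in any free phase, if we set $\lambda_j=\lambda_k$ for $j\ge k$. To obtain (13), note that the part of (8) after its first sample has the same form. Subtracting the two contributions to (7) yields

$$b_k\Delta w_k=g_k\lambda_k+\bar b_{k+1}w_{k+1}-\bar b_kw_k,$$

from which (13) follows.

The recursion defines continuous piecewise affine maps $S:W_0\mapsto W_{n_{ss}}$ and $H:W_{n_{ss}}\mapsto W_n$ on the whole real line. The *step map* is

$$f=-\rho\,H\circ S.$$

**Proposition 1.** *Let $q\le1/4$ and $L=\min\{\tau,\ d/n_{ds},\ 4d/n_{ss}\}$. Suppose that, along the recursion from $w_0=0$ and $W_0=u$:*

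*(i) $b_a|\lambda_k|\le L$, where $a$ is the start of the current phase;*

*(ii) each candidate has $w\ge0$ in the single support of step 0.*

*Then every candidate solves its QP, and the step ends with $w_n=0$ and $-(1-\kappa)(\xi_n-\xi_n^*)=f(u)$.*

*Proof.* Constraint (3) holds by construction. Consider a free phase, current or future, of length $m$ and starting at $a_1$. For $i=a_1+t$, we have $0\le\bar b_{a_1}-\bar b_i\le b_{a_1}t/m$. Hence (12) gives

$$|w_i|\le L\,t(m-t)/m.$$

In single support this is at most $d$, and $w_i$ points away from the inner edge. In double support it is at most $(d/n_{ds})\min(t,n_{ds}-t)$, which is the distance from $z_i^*$ to the nearer bound. For $k<n_{ss}$, the terminal piece has $0\le\sigma w_i\le Lqn_{ss}\le d$. Thus (2) holds.

Inside free phases, $p_i$ is constant. Inside pinned ones, $p_{i-1}-p_i=-\lambda(b_{i-1}-b_i)$ has the sign required by (6). The explicit terminal piece is checked in the same way, and the other terminal piece satisfies (6) by definition.

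At a corner in $(k,Nn]$, the difference $p_{i-1}-p_i$ consists of a term $\pm\tau$ of the required sign, plus the jump of $\Delta w_i-\lambda b_i$. On each side of the corner, this quantity equals $-\theta\lambda$ with $0\le\theta\le b_a$, unless that side is the current phase and is free. Apart from this case, the jump is therefore at most $L$ in magnitude. In the remaining case, the quantity is $-\lambda\bar b_k-w_k/(a'-k)$ on the left, and $\theta\le\bar b_k$ on the right. By (12), the jump is at most

$$(L/b_a)\,\bigl[\bar b_k+(\bar b_a-\bar b_k)\bigr]\le L.$$

Since $L\le\tau$, condition (6) holds at all corners. ∎

As long as this test is passed, the numbers $u_j=(-1)^j(1-\kappa)(\xi_{jn}-\xi^*_{jn})$ obey $u_{j+1}=f(u_j)$. A fixed point of $f$ is then a symmetric gait, and a 2-cycle is a pair of limping gaits.

## IV. IS-MPC: Long Horizons

Throughout this section, (A1) and (A2) hold and $N\to\infty$ with all other parameters fixed. We call $N$ *unfavorable* if it is even for the truncated or periodic tail, or odd for the anticipative tail. Otherwise $N$ is *favorable*.

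### A. Shape of the Step Map

The step map expands on one side of $M_0$ and contracts strongly on the other. Parity decides which side contains its fixed point.

**Proposition 2.** *There are constants $\alpha_\infty<\rho^{-2}$ and $K>0$ such that, for large $N$:*

*(i) the slopes of $-f$ lie in $[\rho h-o(1),\,\rho+o(1)]$ for $u<M_0$, and in $(0,\,\rho\alpha_\infty+o(1)]$ for $u>M_0$;*

*(ii) $f(u)$ and all $\lambda_k$ are $O(|u|+q)$, and condition (ii) of Proposition 1 holds;*

*(iii) $f(M_0)-M_0\le-Kq$ if $N$ is unfavorable, and $f(M_0)-M_0\ge Kq$ if $N$ is favorable.*

*Proof.* The bounds in (ii) hold because $R_k(0)=O(q)$, the slopes of $R_k$ are bounded below uniformly, and $n$ is fixed.

*Single support.* If $u\le M_0$, the phase stays pinned and $S(u)=u$. Let $u>M_0$. While $\lambda_k>0$, equations (11)–(13) are linear and homogeneous in $(W_k-M_0,w_k)$. Their coefficients converge, since $\kappa\to0$ and

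$$r_k^+\to r=\frac{G_{ss}}{\rho^4-1}+\frac{\rho^2G_{ds}}{\rho^2-1}.$$

In the limit recursion, $\lambda_k=(u-M_0)/(G_{ss}+r)$ for all $k<n_{ss}$. For large $N$, all these multipliers are therefore positive, the candidates have $w\ge0$ by (12), and

$$S(u)=M_0+\alpha(u-M_0),\qquad\alpha\to\alpha_\infty=\frac r{G_{ss}+r}.$$

The inequality $\rho^2\alpha_\infty<1$ is equivalent to $(\rho^2+1)G_{ds}<G_{ss}$. It follows from (A1), which reads $\rho^4G_{ds}<(\rho-1)G_{ss}$.

*Double support.* Compare two solutions, and let $r_k\ge\underline r=\rho^{-4}G_{ss}$ be the difference quotient of $R_k$ between their multipliers (a one-sided slope if they coincide). Apart from the term in $\kappa$, one sample multiplies the difference in $W$ by $1-\theta_k$, where $\theta_k=g_k/(G_k+r_k)$. Telescoping gives

$$1\ge\prod_k(1-\theta_k)\ge\prod_k\frac{G_k-g_k+\underline r}{G_k+\underline r}=\frac{\underline r}{G_{ds}+\underline r}=h. \tag{14}$$

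The terms in $\kappa$ change the overall factor by $O(q)$. This proves (i).

*The value at $M_0$.* Start double support from $M_0$, and now take $r_k$ as the difference quotient between $0$ and $\lambda_k$. For $k=n_{ss}+s$,

$$W_{k+1}=(1-\theta_k)W_k+\theta_kM_s+O(q^2).$$

Thus $H(M_0)=\sum_{s<n_{ds}}\omega_sM_s+O(q^2)$, with nonnegative weights of sum one. By (14), $\omega_0\ge h$. Since $G_k+r_k\le1/(1-\beta^2)$, also $\omega_1\ge h(1-\beta^2)g_{n_{ss}+1}$, which is positive because $n_{ds}\ge3$.

For the periodic tail with $N$ even, $M_0=0$ and $M_s=qA_s(\tau-\tau_s)>0$ for $0<s<n_{ds}$. Hence $f(0)\le-Kq$.

In all other cases $\gamma\ne0$. Set $D=M_{n_{ds}}-M_0=q\gamma\tau A_{n_{ds}}$. By (9), the ratio $(M_s-M_0)/D$ equals $A_s/A_{n_{ds}}$ times

$$\frac{\tau_s}{\tau},\qquad\frac{\tau+\tau_s}{2\tau},\qquad\frac{\min(\ell,\,dn_{ds}/s)-\varepsilon\ell}{d-\varepsilon\ell}$$

for the truncated, periodic and anticipative tail, respectively. In the first two cases, the ratio is at most $\Omega=1$. In the third, (A2) gives $\varepsilon\ell<d$. Using $A_s/A_{n_{ds}}\le s/(\mu n_{ds})$, the ratio is then at most

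$$\frac{d-\varepsilon\ell s/n_{ds}}{\mu(d-\varepsilon\ell)}\le\Omega=\frac1{\mu(1-\varepsilon^+\ell/d)}.$$

In each case $(1-h)\Omega<1$. Since $M_0=-\rho M_{n_{ds}}$,

$$\frac{f(M_0)-M_0}{\rho D}=1-\frac{H(M_0)-M_0}{D}\ge1-(1-h)\Omega-O(q).$$

Finally, $D$ has the sign of $\gamma$, which in these cases is negative exactly when $N$ is unfavorable. ∎

### B. The Transient

We next show that solutions reach the region described by the step map.

**Proposition 3.** *Let $\mathcal K$ be a compact set of strictly viable states at $k=0$, and let $U>0$. For large $N$, every solution from $\mathcal K$ remains feasible until an instant $jn$ at which $w_{jn}=0$ and $|\xi_{jn}-\xi^*_{jn}|\le U$.*

*Proof.* Call *extremal* from a state at time $k$ an infinite sequence that satisfies the ZMP bounds, condition (6) for some $\lambda$, and $\sum_{i\ge0}\beta^iv_{k+i}=\xi_k$.

Let $z,z'$ be extremals and $\zeta=z-z'$. By (6), $[(p-p')_{i-1}-(p-p')_i]\,\zeta_i\le0$. Summation by parts gives

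$$\sum_{i=k}^{m-1}(\Delta\zeta_i)^2\le(\lambda-\lambda')\sum_{i=k}^{m-1}b_i\Delta\zeta_i+(p-p')_m\zeta_m-(p-p')_k\zeta_k.$$

The right-hand side is bounded, so $\Delta\zeta_i\to0$. If the two initial states agree, the right-hand side then tends to zero. Hence each state has at most one extremal.

Taking $z'=z^*$ gives $\Delta w_i\to0$ along any extremal. At late corners, $p_{i-1}-p_i$ is thus close to its nominal value $\pm\tau$, and (6) forces $w_i=0$. Therefore $w_i\to0$ and $\xi_i-\xi_i^*\to0$. In late double supports, the ZMP is then strictly inside its bounds between the corners. It follows that every state along the extremal is strictly viable, and that (6) determines $\lambda$ uniquely.

Now let $N\to\infty$ along a sequence of states at time $k$ that converge to a strictly viable state. Since $t_k\to0$, condition (4) shows that for large $N$ some plan $z_i=c_i+\text{const}$ satisfies (2) and (3). The QP is therefore feasible.

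Its multipliers are bounded. Indeed, if $\lambda\to\pm\infty$ along a subsequence, (6) would eventually put each fixed $z_i$ at $c_i\pm d/2$, and the limit of (3) would contradict (4). By compactness and uniqueness, the plans converge pointwise to the extremal from the limit state, and the multipliers converge to its multiplier.

Suppose the proposition fails along a sequence $N\to\infty$, with initial states that we may assume to converge in $\mathcal K$. The remainder of an extremal is again an extremal. By induction on $k$, the closed-loop solutions thus converge pointwise to a single extremal, as do their plans at each fixed time.

Choose $j$ such that this extremal has $|\xi_{jn}-\xi_{jn}^*|<U$ and $(-1)^j(p_{jn-1}-p_{jn})>0$. For large $N$, the plan computed at time $jn-1$ satisfies both inequalities. Then (6) gives $w_{jn}=0$, a contradiction. ∎

### C. Parity Decides the Gait

**Proposition 4.** *In the setting of Sect. II, assume (A1), and also (A2) for the anticipative tail. Let $\mathcal K$ be a compact set of strictly viable states at $k=0$. For all sufficiently large $N$, every solution from $\mathcal K$ is feasible at all times, and there is a symmetric gait with the following properties.*

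*(a) If $N$ is favorable, every solution from $\mathcal K$ converges to it exponentially.*

*(b) If $N$ is unfavorable, it is unstable, and there are two mirror-image limping gaits. Every solution from $\mathcal K$ either coincides with the symmetric gait from some step on, or converges exponentially to one of the limping gaits.*

*In each limping gait, the ZMP stays on the inner edge throughout the single support of one foot. On the other foot, it leaves the edge by a distance of exact order $q=e^{-\eta C\delta}$.*

*Proof.* By Proposition 2, $f$ is strictly decreasing. It has one fixed point $u^*$, which lies between $M_0$ and $f(M_0)$ and is thus $O(q)$. The map $F=f\circ f$ is increasing. Moreover, there are constants $\chi>1>\nu$, independent of $N$, such that:

- $-f$ has slopes at least $\chi$ on $u<M_0$;
- $F$ has slopes at most $\nu$ wherever $u>M_0$ or $f(u)>M_0$.

If $N$ is favorable, $u\le M_0$ implies $f(u)\ge f(M_0)>M_0$. Hence $F$ is a contraction on the whole line, and all orbits converge exponentially to $u^*$.

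If $N$ is unfavorable, $u^*$ is interior to $I=[f^{-1}(M_0),M_0]$. The slopes of $F$ are at least $\chi^2$ on $I$ and at most $\nu$ outside it. Therefore $F$ has exactly three fixed points: $u^*$, a point $u_-$ to the left of $I$, and a point $u_+$ to its right. The map $f$ exchanges $u_-$ and $u_+$. Every $F$-orbit other than $u^*$ leaves $I$ and converges exponentially to one of them.

To estimate the limp, note that $f(M_0)<M_0$ gives $F(M_0)-f(M_0)\ge\chi\,(M_0-f(M_0))$. Hence

$$(\chi-1)Kq\le F(M_0)-M_0\le u_+-M_0\le\frac{F(M_0)-M_0}{1-\nu}=O(q).$$

The single support starting from $u_-<M_0$ is pinned. In the one starting from $u_+$, all multipliers are of exact order $u_+-M_0$, and (12) gives the stated displacement.

It remains to transfer these conclusions to IS-MPC. Along any orbit of $f$, the sequences $u_{2j}$ and $u_{2j+1}$ are monotone, with limits $O(q)$. Thus $\sup_j|u_j|=O(|u_0|+q)$. By Proposition 2(ii), there is $U>0$, independent of large $N$, such that Proposition 1 applies at every step whenever $|u_0|\le U$. Proposition 3 brings every solution from $\mathcal K$ to such a state. ∎

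## V. An Explicit Case

Proposition 4 does not say how large $N$ must be. For the periodic tail, [1] suggests a horizon equal to the gait period or a multiple of it, which means $N$ even. With the parameters (5), all such horizons produce a limp. The numerical inequalities needed are collected in the Appendix.

**Proposition 5.** *Take the parameters (5), $\ell\ge2d$, the periodic tail and any even $N\ge2$. There are a symmetric gait and two mirror-image limping gaits with the following property. Perturb $\xi_0$ on the symmetric gait by a sufficiently small nonzero amount, leaving $z_0$ unchanged. While the perturbation remains small, its magnitude grows by a factor of at least $5.3$ per step. The solution is feasible at all times and converges exponentially to one of the limping gaits.*

*Proof.* Here $\kappa=q\le\rho^{-2}<0.0289$, $M_0=0$ and $L=d/10$.

*1) Single support.* We have $S(u)=u$ for $u\le0$. By positive homogeneity, $S(u)=\alpha u$ for $u\ge0$, for some $\alpha$. We claim that

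$$-0.93\,q\le\alpha\le0.0102. \tag{15}$$

Take $u=1$, so that $0.516<\lambda_0<0.521$ by Property 1. Write $r_k=r_k^\pm$ according to the sign of $\lambda_k$, and put $Y_k=w_k/(40-k)$. Equations (8), (11) and (13) give

$$\Delta w_k=\lambda_k(b_k-\bar b_k)-Y_k, \tag{16}$$

$$\lambda_{k+1}(G_{k+1}+r_{k+1})=\lambda_k(G_{k+1}+r_k)+qb_k\Delta w_k,\qquad k<39. \tag{17}$$

Let $k^*$ be the first index with $\Delta w_k\le0$. We show by induction that $0.49\le\lambda_k\le0.63$ for $k\le\min(k^*,20)$. If this holds up to some $k<\min(k^*,20)$, then (12) and (16) give $0<\Delta w_k\le\psi_k$, with $\psi_k$ as in Property 2. By (17) and Properties 1 and 2,

$$(1-2.5q^2)\lambda_k\le\lambda_{k+1}\le\lambda_k+0.18q.$$

Twenty such updates keep $\lambda$ within $[0.494,0.626]$, which closes the induction. Property 2 now gives $15\le k^*\le20$.

Consider any multipliers in $[-0.46,0.63]$ with $\lambda_0,\dots,\lambda_{15}\ge0.49$. By Property 3, formula (12) gives for them

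$$0<\bar b_iw_i<0.93,\qquad0<i<40. \tag{18}$$

We show by a second induction that $\Delta w_k\le0$ and $-0.46\le\lambda_k\le0.63$ for $k\ge k^*$. Assume this up to $k$. By (11) and (13), each $V_{j+1}$ is a convex combination of $V_j$ and $-q\bar b_jw_j$. Hence (18) gives

$$W_{k+1}\ge V_{k+1}\ge-0.93q.$$

For $k<39$, it follows that $\lambda_{k+1}\ge-0.93q/0.059>-0.46$, while (17) gives $\lambda_{k+1}\le\max(\lambda_k,0)$. If $\lambda_{k+1}\le0$, then $\Delta w_{k+1}\le0$ by (16). Otherwise $0<\lambda_{k+1}\le\lambda_k$ and $Y_{k+1}\ge Y_k$. Since $b_k-\bar b_k$ decreases, (16) then gives $\Delta w_{k+1}\le\Delta w_k\le0$. This closes the induction.

Thus $\alpha=W_{40}\ge-0.93q$, and $\alpha\le W_{39}=\lambda_{39}r_{39}\le0.63\cdot0.0161$. This proves (15). Applied to the planned multipliers, (18) also verifies condition (ii) of Proposition 1.

*2) Double support.* From now on, measure $u,W,V,M$ in units of $b_{40}qd$. In this part, also measure $w$ in units of $qd$ and $\lambda$ in units of $qd/b_{40}$, and count samples from the start of the phase. The recursion keeps its form, with weights restarting at 1 and the constants of Property 4. By (9),

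$$M_s=\Bigl(\sum_{i<s}\beta^i\Bigr)\min\Bigl(\frac\tau d,\ \frac1s-\frac1{10}\Bigr)\in[0.087,\,0.9],\qquad1\le s\le9.$$

The lower bound uses $\tau/d\ge0.1$ and $\frac1s\sum_{i<s}\beta^i>0.87$.

Start from $W_0=x\in[-0.5,0.025]$. Set $x^-=\max(-x,0)$ and $\Lambda=(0.9+x^-)/0.927$. At the first sample:

- if $x\le0$, then $x/0.94\le\lambda_0\le0$ and $x\le V_1\le0.97x$;
- if $x>0$, then $0<\lambda_0<0.34$ and $0<V_1\le x$.

We claim that $-\Lambda\le\lambda_s<0$ for $1\le s\le9$. If this holds before $s$, then (13) and Property 4 give

$$-x^--0.013\Lambda\le W_s\le V_1+0.054\Lambda+0.013\lambda_0^+<0.083<M_s.$$

By (11), $0>\lambda_s\ge-(0.9+x^-+0.013\Lambda)/0.94=-\Lambda$, which proves the claim. For $x=0$, equation (13) then yields

$$0<H_0:=H(0)<0.0525.$$

Next, differentiate with respect to $x$ on each affine piece. We have $0<\lambda_0'\le1/0.075$, and $\lambda_0'\le1/0.94$ if $x<0$. By induction, $0<\lambda_s'<1.3$ for $s\ge1$, because

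$$0<1-0.023\lambda_0'-0.054\cdot1.3\le V_s'\le W_s'\le1+0.013/0.075<1.3\cdot0.94.$$

The same lower bound holds for $H'=V_{10}'$, and $V'_{10}\le1$. Thus the slopes of $H$ lie in $(0,1]$ on $[-0.5,0.025]$, and in $[0.9,1]$ on $[-0.5,0]$.

*3) Step map.* On $[-0.5,0]$, the slopes of $-f$ are at least $0.9\rho>5.3$, and $f(0)=-\rho H_0\in(-0.31,0)$. Hence $f$ has a repelling fixed point $u^*\in(f(0),0)$. Define

$$\bar u=\frac{(\rho^2-\rho)H_0}{1-\rho^2\alpha^+}<2.35.$$

For $0\le u\le\bar u$, (15) gives $-0.93(1-1/\rho)H_0\le\alpha u\le0.024$. The slope bounds on $H$ then give

$$-0.46<f(u)<-1.3H_0.$$

Applying them again to $F=f\circ f$,

$$0<\rho(0.9\cdot1.3-1)H_0\le F(u)\le(\rho^2-\rho)H_0+\rho^2\alpha^+u\le\bar u.$$

So $F$ maps $[0,\bar u]$ into $(0,\bar u]$, with Lipschitz constant $\rho^2|\alpha|\le0.93$. Its fixed point $u_+>0$ has $f(u_+)<0$, and therefore gives a 2-cycle of $f$.

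On $(u^*,0]$, the map $F$ has slopes at least $5.3^2$ and values at most $F(0)\le\bar u$. Every $F$-orbit from this interval thus enters $(0,\bar u]$ and converges exponentially to $u_+$. Points slightly below $u^*$ are sent into $(u^*,0]$ by $f$.

*4) Optimality.* These orbits stay in $[-0.5,2.35]$, and the unit $b_{40}qd$ is below $0.007d$. In the original units, single support has

$$|\lambda_k|\le\max(0.5/0.059,\ 0.63\cdot2.35)\cdot0.007d<0.06d,$$

and double support has $b_{40}|\lambda_k|\le1.52qd<0.05d$. Both bounds are below $L$, so Proposition 1 applies at every step. ∎

Some comments on this result follow.

- The uncontrolled pendulum amplifies an error by $\rho\approx5.89$ per step. Near the symmetric gait, the controller removes at most a tenth of this factor.
- Here $\gamma=0$, so the tail is exact on the nominal path. The bias comes entirely from the end of the plan, where the ZMP stays behind the nominal path ($\tau_s<\tau$).
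- The limp is small. By (12) and Property 3, the ZMP leaves the inner edge by less than $0.63\cdot3.8\cdot2.35\cdot0.007d<0.04d$. It is consistent with the bounded trajectories reported in [1], whose start-up phase we have not analyzed.

## VI. Conclusions

We have determined the long-run lateral behavior of IS-MPC on fixed regular footsteps, for short double support and long horizons made of whole steps. Each of the three tails yields a symmetric gait for one parity of the horizon and a pair of limping gaits for the other. In this regime, adding two steps to the horizon leaves the instability in place, while adding one step removes it. For the periodic tail, the parameters (5) and $\ell\ge2d$, limping already occurs with a horizon of one gait period.

The analysis does not cover horizons that end within a step, adaptive footsteps, or costs with a ZMP centering term. Assumptions (A1) and (A2) are sufficient conditions, and we have not determined how long the double support can be before the limp disappears.

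## Appendix

The following inequalities hold for the parameters (5). They are finite evaluations of (10) and of

$$\bar b_k=\frac{b_k-b_{a'}}{(1-\beta)(a'-k)},\qquad G_k=\frac{b_k^2-b_{a'}^2}{1-\beta^2}-(a'-k)\bar b_k^2,$$

with $\beta\approx0.9651575$. Some single support values ($a'=40$) are listed for reference.

| $k$ | 0 | 7 | 8 | 14 | 16 | 20 | 39 |
|---|---|---|---|---|---|---|---|
| $b_k$ | 1 | 0.7802 | 0.7530 | 0.6087 | 0.5670 | 0.4920 | 0.2508 |
| $\bar b_k$ | 0.5438 | 0.4680 | 0.4582 | 0.4047 | 0.3886 | 0.3587 | 0.2508 |
| $G_k$ | 1.919 | 0.806 | 0.705 | 0.297 | 0.216 | 0.107 | 0 |

**Property 1.** We have $5.889<\rho<5.890$, $b_{40}<0.2421$, $1.918<G_{ss}<1.920$ and $0.00445<G_{ds}<0.00446$. For even $N$,

$$0.0044<r_k^+<0.0161,\qquad r_k^->0.059,\qquad r_{k+1}^+-r_k^+=q^2b_k^2.$$

**Property 2.** Let $\psi_k=0.63(b_k-\bar b_k)-0.49(\bar b_0-\bar b_k)$. Then:

- $b_k\psi_k/G_{k+1}<0.18$ for $k<20$ (the maximum is about $0.176$, near $k=7$);
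- $b_k^2/G_{k+1}<2.5$ for $k<20$ (the maximum is about $2.44$, at $k=19$);
- $\psi_{20}<0$;
- $0.49(b_k-\bar b_k)>0.63(\bar b_0-\bar b_k)$ for $k\le14$.

**Property 3.** For $k<40$,

$$(40-k)(\bar b_0-\bar b_k)<3.8,\qquad(40-k)\,\bar b_k(\bar b_0-\bar b_k)<1.47.$$

The maxima are about $3.753$ at $k=18$ and $1.464$ at $k=14$. Moreover, $0.49(\bar b_0-\bar b_{16})>0.46(\bar b_{16}-\bar b_{39})$.

**Property 4.** In double support, with weights restarting at 1 ($a'=10$),

$$G_0>0.075,\qquad g_0<0.023,\qquad\sum_{s\ge1}g_s=G_1<0.054.$$

The slopes of $R$ on $\lambda\le0$ are at least $\beta^{20}G_{ss}>0.94$. By (12), $W_s-V_s=q\bar b_sw_s$ is a combination of $\lambda_0,\dots,\lambda_{s-1}$ with nonnegative coefficients, whose sum is less than $0.013$.

## References

[1] N. Scianca, D. De Simone, L. Lanari, and G. Oriolo, "MPC for humanoid gait generation: Stability and feasibility," *IEEE Trans. on Robotics*, vol. 36, pp. 1171–1188, 2020. arXiv:1901.08505.

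[2] S. Kajita et al., "Biped walking pattern generation by using preview control of zero-moment point," *IEEE Int. Conf. on Robotics and Automation*, 2003.

[3] P.-B. Wieber, "Trajectory free linear model predictive control for stable walking in the presence of strong perturbations," *IEEE-RAS Int. Conf. on Humanoid Robots*, 2006.

[4] N. Scianca, M. Cognetti, D. De Simone, L. Lanari, and G. Oriolo, "Intrinsically stable MPC for humanoid gait generation," *IEEE-RAS Int. Conf. on Humanoid Robots*, 2016.

[5] A. Sherikov, D. Dimitrov, and P.-B. Wieber, "Whole body motion controller with long-term balance constraints," *IEEE-RAS Int. Conf. on Humanoid Robots*, 2014.

[6] F. M. Smaldone, N. Scianca, V. Modugno, L. Lanari, and G. Oriolo, "Gait generation using intrinsically stable MPC in the presence of persistent disturbances," arXiv:1907.06029.

[7] M. H. Yeganegi et al., "Robust walking based on MPC with viability guarantees," arXiv:2010.04514.

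[8] A. Kyriakopoulos, S. S. Kumbhar, K. S. Narkhede, A. M. Kulkarni, and I. Poulakakis, "Capturability-aware footstep planning in cluttered environments: A recursively feasible sequential MPC on axis-aligned safe corridors," arXiv:2611.10169.

[9] M. Zanon, L. Grüne, and M. Diehl, "Periodic optimal control, dissipativity and MPC," *IEEE Trans. on Automatic Control*, vol. 62, pp. 2943–2949, 2017.

[10] M. A. Müller and L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, vol. 70, 2016.

[11] L. Schwenkel, A. Hadorn, M. A. Müller, and F. Allgöwer, "Linearly discounted economic MPC without terminal conditions for periodic optimal operation," arXiv:2205.03118.

[12] A. Goswami, B. Thuilot, and B. Espiau, "A study of the passive gait of a compass-like biped robot: Symmetry and chaos," *Int. J. of Robotics Research*, vol. 17, 1998.

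[13] M. Garcia, A. Chatterjee, A. Ruina, and M. Coleman, "The simplest walking model: Stability, complexity, and scaling," *J. of Biomechanical Engineering*, vol. 120, 1998.

[14] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, 2002.
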